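# Routing Plug-In Hybrid Electric Vehicles with Energy Recovery: An Õ(m√n/ε³) Approximation Scheme for Networks Without Charging Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nejad, Mashayekhy, Grosu, and Chinnam (2017) gave a fully polynomial time approximation scheme (FPTAS) for minimizing the gasoline used by a plug-in hybrid electric vehicle. On a network with $n$ nodes and $m$ arcs it takes $O((mn+n^2\log n)/\epsilon)$ time, and it requires that the battery only discharge. We let arcs charge a battery of finite capacity, and we keep the battery constraints exact. For integer data and networks in which no cycle gains charge, we give a deterministic FPTAS with running time $\tilde O(m\sqrt{k+1}/\epsilon^3)$. Here $k\le n$ counts the nodes incident to charging arcs, and $\tilde O$ hides factors polylogarithmic in $m$, $1/\epsilon$, and the largest input number. The same algorithm approximates the shortest path problem with time windows, with nonnegative integer data and free waiting, in $\tilde O(m\sqrt n/\epsilon^3)$ time on every directed graph. For networks with charge-gaining cycles we give a slower FPTAS that returns its route in compressed form.

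**Keywords:** energy-efficient routing • energy recovery • time windows • approximation schemes

## 1. Introduction

A plug-in hybrid electric vehicle (PHEV) can drive each road segment on gasoline or on its battery. Nejad et al. (2017) introduced the energy-efficient routing problem (EERP), which asks for the roads and modes that use the least gasoline without exhausting the battery. Their main result, Theorem 5 of that paper, is an FPTAS with running time $O((mn+n^2\log n)/\epsilon)$.

In their model the state of charge (SOC) never rises. A real battery is also charged on the way, for example by regenerative braking, and energy that arrives when it is full is lost. Feasibility then depends on the order of the segments and cannot be expressed by a single budget.

Recent fast algorithms for constrained shortest paths rely on such a budget, and they may exceed it slightly. Classical rounding and scaling can handle a finite battery exactly when no cycle gains charge, but it makes one rounding error per arc and so takes time of order $mn$. We show how to handle the finite battery exactly in polynomially less time for every fixed $\epsilon$.

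### 1.1. Our Contribution

We study the EERP with recovery (EERP-R), in which battery consumption may be negative. All data are integers of absolute value at most $W$, and $\tilde O$ hides powers of $\log(mW/\epsilon)$. Let $k$ be the number of nodes incident to arcs of negative consumption. A *charging cycle* is a cycle of negative total consumption. Our algorithms are deterministic and return strictly feasible routes.

1. **Without charging cycles**, the EERP-R has an FPTAS with running time $\tilde O(m\sqrt{k+1}/\epsilon^3)$, hence $\tilde O(m\sqrt n/\epsilon^3)$ (Theorem 2). This is our main result. The original EERP is the case $k=0$.
2. The same bound holds for the shortest path problem with time windows, with nonnegative data and free waiting, when $k$ nodes have a positive release time (Theorem 1).
3. **On arbitrary networks**, the EERP-R has an FPTAS with running time $\tilde O(m(k+1)/\epsilon^3)+\mathrm{poly}(k,1/\epsilon,\log(mW))$ and compressed output (Theorem 3).

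To our knowledge, the first two are the first approximation schemes for these problems that beat $mn$ by a polynomial factor.

Two limitations should be noted. First, the bound of Nejad et al. is linear in $1/\epsilon$ and independent of $W$. Up to logarithmic factors, ours is smaller when $\epsilon^{-2}<n/\sqrt{k+1}$. Second, excluding charging cycles is a real restriction. The condition holds in the original EERP, in every acyclic network, and for battery electric vehicles that obey conservation of energy (with travel time in place of gasoline). It fails if a hybrid can climb a hill on gasoline and recover energy by returning down it. Such networks are covered only by Theorem 3.

### 1.2. Related Work

The EERP is a restricted shortest path problem on a multigraph. The schemes of Hassin (1992), Lorenz and Raz (2001), and Ergun, Sinha, and Zhang (2002) meet the budget exactly in $\tilde O(mn/\epsilon)$ time, some of them on acyclic graphs only. If the budget may be exceeded by a factor $1+\epsilon$, faster algorithms are known for undirected graphs (Bernstein 2012) and directed graphs (Ashvinkumar, Bernstein, and Karczmarz 2025).

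The closest result is that of Ashvinkumar (2026), who obtains this bicriteria guarantee deterministically in $\tilde O(m/\epsilon^9)$ time. Like our Section 3, that work fills a small table by runs of Dijkstra's algorithm and uses an exponential potential. It does not treat exact budgets, time windows, or a finite battery.

Our battery model is that of Artmeier et al. (2010) and Eisner, Funke, and Storandt (2011). The latter remove negative consumption with the potentials of Johnson (1977), as we do. Dorfman et al. (2023, 2025) maximize the final charge in the presence of charging cycles, without a second arc cost. Section 5 uses their observation that a charging cycle, entered at a suitable node, can be repeated until the battery is full. Merting, Schwan, and Strehler (2015) and Schwan and Strehler (2016) give approximation algorithms for related models with recharging, under assumptions on the charging or consumption functions. For time windows, the labeling method of Desrochers and Soumis (1988) is exact and pseudo-polynomial.

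We borrow three further ideas. Ordering labels by a weighted sum of two resources comes from Lagrangian methods (Handler and Zang 1980). Charging errors to large, nearly disjoint neighborhoods along a path comes from dynamic shortest paths (Bernstein and Chechik 2016; Probst Gutenberg, Vassilevska Williams, and Wein 2020). Replacing many small items by copies of the most efficient one comes from knapsack approximation (Ibarra and Kim 1975).

### 1.3. Organization

Section 2 defines the problem and converts battery constraints into time windows. Section 3 develops a labeling procedure, and Section 4 builds the fast FPTAS from it. Section 5 treats charging cycles. Section 6 lists open questions.

## 2. Energy-Efficient Routing Problem with Recovery

Let $G=(V,A)$ be a directed multigraph with $n$ nodes, $m$ arcs, and no isolated nodes. Arc $a$ has a gasoline consumption, or *cost*, $g_a\in\mathbb Z_{\ge0}$ and a battery consumption $e_a\in\mathbb Z$. The battery has capacity $B$. A vehicle with SOC $b\in[0,B]$ may traverse $a$ if $b\ge e_a$, and its SOC becomes $\min\{B,b-e_a\}$. A *route* is a walk on which every traversal is allowed.

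**Definition 1 (EERP-R).** Given an origin $O$, a destination $D$, and an initial SOC $C\le B$, find a route from $O$ to $D$ of minimum cost $\Gamma^*$.

In the EERP, each road gives one arc with $e_a=0$ and one with $g_a=0$ and $e_a\ge0$. Throughout, $0<\epsilon\le1$ and $W\ge2$.

**Definition 2 (Shortest Path Problem with Time Windows, SPPTW).** Each arc has a cost $g_a$ and a delay $d_a$, and each node has a window $[\alpha_v,\omega_v]$. All are integers in $[0,W]$. At time $\tau$, an arc $a=(u,v)$ may be traversed if $\tau+d_a\le\omega_v$, and the time becomes $\max\{\alpha_v,\tau+d_a\}$. Given an integer start time in the window of $O$, find a route from $O$ to $D$ of minimum cost $\Gamma^*$.

**Lemma 1.** *An EERP-R instance without charging cycles can be converted in $\tilde O(m)$ time into an SPPTW instance with the same graph, routes, and costs. At most $k$ nodes have $\alpha_v>0$, and all numbers are at most $nW$.*

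**Proof.** Add a source joined to every node by an arc of consumption zero, and let $-\pi(v)$ be its distance to $v$ with respect to $e$. With integer weights and no negative cycle, these distances can be computed deterministically in $O(m\log^8n\log(nW))$ time (Haeupler, Jiang, and Saranurak 2025, Theorem 1.1). We have $0\le\pi(v)\le(n-1)W$, and $d_a:=e_a+\pi(v)-\pi(u)\ge0$ for $a=(u,v)$.

Represent SOC $b$ at $u$ by the time $\tau=B-b+\pi(u)$. Then $b\ge e_a$ is equivalent to $\tau+d_a\le B+\pi(v)$, and the new SOC is represented by $\max\{\pi(v),\tau+d_a\}$. If $e_a\ge0$, this maximum equals $\tau+d_a$. So we set $\omega_v=B+\pi(v)$. We set $\alpha_v=\pi(v)$ if an arc of negative consumption enters $v$, and $\alpha_v=0$ otherwise. □

Sections 3 and 4 concern the SPPTW. We attach a new origin whose window is the start time alone, and a new destination with window $[W,W]$, by arcs of zero cost and delay. We again call them $O$ and $D$. The *anchors* are $O$, $D$, and the nodes with $\alpha_v>0$. Let $q$ be their number.

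Removing a closed subwalk from a route increases neither its cost nor any later time. Hence some optimal route is a simple path.

### 2.1. Illustrative Example

Take a path $O,X,Y,Z,D$ with $B=C=4$. Segment $OX$ needs 3 units of charge or 1 of gasoline. Segment $XY$ is a descent that returns 3 units of charge. Each of $YZ$ and $ZD$ needs 3 units of charge or 5 of gasoline.

A budget on total consumption would accept the plan that uses gasoline only on $OX$, at cost 1. That plan is infeasible, because the descent begins with a full battery. The optimal plan drives $OX$ electrically and costs 5. Under Lemma 1, node $Y$ has window $[3,7]$. The first plan arrives there at time 0 and waits, and its waiting time is the energy it loses.

## 3. A Labeling Procedure: Sweep

This section gives a procedure whose error does not grow with the number of arcs in a path. Its guarantee lasts until the vehicle has to wait.

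### 3.1. Sweep Algorithm

Set $M=\lceil18/\epsilon\rceil$ and $\beta=2/M\le\epsilon/9$. Define $S_0=M(M+1)$, $S_{i+1}=S_i+\lfloor S_i/M\rfloor$, and $s_i=S_i/(M(M+1)^2)$. Since $S_i\ge M(M+1)$, we have $\lfloor S_i/M\rfloor\ge S_i/(M+1)$. Thus

$$s_0=\frac1{M+1},\qquad \frac{M+2}{M+1}\le\frac{s_{i+1}}{s_i}\le\frac{M+1}{M}.\tag{1}$$

Let $I$ be the least index with $s_I\ge W+1$. Then $I=O(M\log(MW))=\tilde O(1/\epsilon)$.

A *label* $(v,c,\tau)$ stands for a route from $O$ that is at $v$ at time $\tau$ and costs at most $c$. Predecessor pointers record the route. A *sweep* works on a pool of labels. It has a tolerance $\eta>0$, a cost limit, a time horizon, and a set of forbidden nodes. With $\Delta=\eta/I$, *column* $j$ consists of the labels with $\lfloor c/\Delta\rfloor=j$.

To *extend* $(v,c,\tau)$ along $a=(v,y)$, compute $c'=c+g_a$ and $\tau'=\tau+d_a$, and apply the first rule that fits:

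- If $c'$ exceeds the limit, $\tau'$ exceeds $\omega_y$ or the horizon, or $y$ is forbidden, drop the extension.
- If $y$ is an anchor and $\tau'\le\alpha_y$, *report* $y$ with cost $c'$ and store no label.
- Otherwise add $(y,c',\tau')$ to the pool.

The sweep processes consecutive columns by Algorithm 1. It starts at or below the column of every label and ends with the column of the cost limit. Between columns, the caller may add labels to columns not yet processed.

**Algorithm 1** (Process-Column($j$))

1. **for** $i=I-1$ down to $0$ **do** (this is *pass* $(j,i)$)
2. &emsp;Mark all nodes unscanned. The key of $(v,c,\tau)$ is $\tau+s_i\,c/\Delta$.
3. &emsp;**while** some unscanned node has a label in column $j$ **do**
4. &emsp;&emsp;Select such a label of least key and mark its node scanned.
5. &emsp;&emsp;Extend the selected label along every outgoing arc.

### 3.2. Properties of Sweep

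Extension never decreases a key. As in Dijkstra's algorithm, this gives the following property.

> **(D)** If $v$ has a label in column $j$ when pass $(j,i)$ ends, then the pass selected a label of $v$ in that column whose key is no larger.

The *volume* of a node is one plus its out-degree. For each node and column we maintain the convex hull of the points $(c,\tau)$, which supports insertions and minimization of a linear key in logarithmic time (Preparata 1979). Up to logarithmic factors, a pass therefore takes time proportional to one plus the total volume of the nodes holding labels.

The selected label may cost more than the label it stands in for, but then it is earlier. We measure this exchange by a potential. Put $\kappa=1/(1+\beta)=M/(M+2)$. For the analysis, set $s_i=s_0(1+1/M)^i$ for $i<0$, so that (1) holds for all integers $i$. For $c,z\ge0$, let

$$\phi(c,z)=s_{j-r}\bigl(M+(c-j)-(z-r\kappa)\bigr),\qquad j=\lfloor c\rfloor,\quad r=\lfloor z/\kappa\rfloor .$$

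**Lemma 2.** *(a) $\phi(c,z)>s_{j-r}>0$. (b) $\phi(c,\kappa\lfloor c\rfloor)<1$. (c) $\phi(c+g,z+g)\le\phi(c,z)$ for all $g\ge0$.*

**Proof.** The bracket lies strictly between $M-1$ and $M+1$, which gives (a) and (b).

For (c), let $c$ and $z$ grow at the same rate. Write $i=j-r$, $f=c-j$, and $\zeta=z-r\kappa$. The potential changes only at two kinds of events.

When $f$ reaches 1, it changes from $s_i(M+1-\zeta)$ to $s_{i+1}(M-\zeta)$. This is no increase, since
$$\frac{s_{i+1}}{s_i}\le\frac{M+1}{M}\le\frac{M+1-\zeta}{M-\zeta}.$$

When $\zeta$ reaches $\kappa$, it changes from $s_i(M+f-\kappa)$ to $s_{i-1}(M+f)$. This is no increase, since
$$\frac{s_i}{s_{i-1}}\ge\frac{M+2}{M+1}=\frac{M}{M-\kappa}\ge\frac{M+f}{M+f-\kappa}.$$

Both estimates hold for all $f\in[0,1]$ and $\zeta\in[0,\kappa]$, so simultaneous events can be treated one after the other. □

**Lemma 3.** *Let $v_0,\dots,v_p$ be a path with arcs $a_1,\dots,a_p$ that enters no forbidden node, and let $\ell_t$ be the cost of its first $t$ arcs. Let $\theta_0,\dots,\theta_p$ be integers with $\theta_t\ge\theta_{t-1}+d_{a_t}$, where each $\theta_t$ is at most $\omega_{v_t}$ and at most the horizon. Suppose that the pool at some moment holds a label $(v_0,c_0,\tau_0)$ with $\tau_0\le\theta_0$. Put*
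$$\bar c_t=c_0+(1+\beta)\ell_t+\eta,$$
*and suppose that $\bar c_p$ is at most the cost limit. When the sweep is complete, at least one of the following holds:*

*(i) some $v_t$ with $t\ge1$ has been reported with cost at most $\bar c_t$;*

*(ii) the pool holds a label at $v_p$ with cost at most $\bar c_p$ and time at most $\theta_p$.*

**Proof.** Scale costs so that $\Delta=1$ and $\eta=I$. For an integer $\tau\ge0$, call $(c,\tau,z)$ *good at $t$* if

$$\tau+\phi(c,z)\le\theta_t+1,\qquad 0\le z\le\kappa\lfloor c\rfloor,\qquad z\le\kappa c_0+\ell_t.\tag{2}$$

Since $\phi>0$ and times are integers, a good triple has $\tau\le\theta_t$. Since $s_{j-r}<\phi\le W+1$, it has $0\le j-r<I$. Hence
$$c<j+1\le r+I\le(1+\beta)z+I\le\bar c_t.$$
We call $(j,j-r)$ the pass of the triple.

Assume that (i) fails. We show by induction that for every $t$ there is a triple, good at $t$, whose label $(v_t,c,\tau)$ is in the pool by the end of its pass. The case $t=p$ gives (ii).

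*Base case.* Take $(c_0,\tau_0,\kappa\lfloor c_0\rfloor)$. It is good by Lemma 2(b), and its pass is the last one of its column.

*Inductive step.* Let $(c,\tau,z)$ be the triple for $t<p$, with pass $(j,i)$. By (D), this pass selects a label $(v_t,\hat c,\hat\tau)$ in column $j$ with $\hat\tau+s_i\hat c\le\tau+s_ic$. Within that column, $\phi(\cdot,z)$ is affine with slope $s_i$. Thus $(\hat c,\hat\tau,z)$ is also good at $t$, and in particular $\hat\tau\le\theta_t$.

For $a=a_{t+1}$, put
$$c'=\hat c+g_a,\qquad \tau'=\hat\tau+d_a,\qquad z'=\min\{z+g_a,\ \kappa\lfloor c'\rfloor\}.$$
The first inequality of (2) at $t+1$ follows from Lemma 2(c) if $z'=z+g_a$. Otherwise it follows from Lemma 2(b) and $\tau'\le\theta_{t+1}$. The other inequalities are immediate.

So the new triple is good, and the extension is not dropped. Since (i) fails, the extension is stored during pass $(j,i)$. If it lies in a later column, its own pass comes later. If it lies in column $j$, then $z'\ge z$, so its pass is $(j,i')$ with $i'\le i$. In both cases it is stored by the end of its pass. □

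## 4. A Fully Polynomial Time Approximation Scheme Without Charging Cycles: FPTAS-TW

Restarting Lemma 3 at every reported anchor loses $\eta$ up to $q$ times. This would give running time $\tilde O(mq/\epsilon^3)$, which is no improvement when $q$ is close to $n$.

We therefore combine one *global* sweep with accurate *local* searches around each anchor. A local search stops when it has touched too much of the network. We pay the global tolerance only after such a stop, and we show that this happens $\tilde O(\sqrt q)$ times along an optimal path.

Fix a guess $\Gamma$ for the optimal cost. Table 1 gives the parameters. In this section, $\eta$ and $\Delta$ refer to the global sweep.

**Table 1.** Parameters

| Symbol | Value |
|---|---|
| $\rho_0$ | $\beta\Gamma/q$ |
| $\mathcal R$ | Cost scales $\rho_0,2\rho_0,4\rho_0,\dots$, up to the first that is at least $\Gamma$ |
| $\mathcal S$ | Time scales $0,1,2,4,\dots$, up to the first that is at least $W$ |
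| $\nu$ | Volume limit $(n+m)/\lceil\sqrt q\rceil$ |
| $H$ | $4\lceil\sqrt q\rceil\,\lvert\mathcal S\rvert^2\,\lvert\mathcal R\rvert$ |
| $\eta,\ \Delta$ | $\beta\Gamma/(2H)$ and $\eta/I$ |

For each anchor $x$ we keep a value $F(x)$, together with a route of at most that cost that is at $x$ at time $\alpha_x$. Whenever any sweep reports $x$ with a cost below $F(x)$, we update both.

### 4.1. Local-Search Algorithm

Let $x$ be an anchor and let $\sigma,T\in\mathcal S$. The parameter $\sigma$ guesses how long after $\alpha_x$ the optimal path is at $x$. The parameter $T$ guesses the delay of the part of that path to be explored.

A node is *blocked for $(x,\sigma)$* if the global pool holds a label at that node with cost at most $F(x)-\eta$ and time at most $\alpha_x+\sigma$. One balanced search tree per node answers this query in logarithmic time.

**Algorithm 2** (Local-Search($x,\sigma,T$))

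1. Create a local pool holding only $(x,F(x),\alpha_x)$.
2. **for** $\rho\in\mathcal R$ in increasing order **do** (this is *phase* $\rho$)
3. &emsp;Sweep the local pool with tolerance $\beta\rho$, cost limit $F(x)+2\rho$, and horizon $\alpha_x+T$, forbidding the nodes blocked for $(x,\sigma)$.
4. **Output:** the local pool.

Labels are kept from one phase to the next. As soon as the nodes holding local labels have total volume above $\nu$, the search *aborts* and outputs its current pool, including the last label added.

### 4.2. FPTAS-TW Algorithm

The global sweep has tolerance $\eta$, cost limit $2\Gamma$, horizon $W$, and no forbidden nodes.

**Algorithm 3** (Approximate($\Gamma$))

1. Set $F(O)=0$ and $F(x)=\infty$ for the other anchors. Create an empty global pool.
2. **for** $j=0$ to $\lfloor2\Gamma/\Delta\rfloor$ **do**
3. &emsp;Run Process-Column($j$) on the global pool.
4. &emsp;**while** some unprocessed anchor $x\ne D$ has $F(x)<(j+1)\Delta$ **do**
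5. &emsp;&emsp;Choose such an $x$ with least $F(x)$ and mark it processed.
6. &emsp;&emsp;Run Local-Search($x,\sigma,T$) for all $\sigma,T\in\mathcal S$.
7. &emsp;&emsp;For every label $(v,c,\tau)$ they output, add the *copy* $(v,c+\Delta,\tau)$ to the global pool.
8. **Output:** the route recorded for $D$, if any.

FPTAS-TW runs Algorithm 3 for $\Gamma=1,2,4,\dots$, up to the first value that is at least $nW$. It returns the cheapest route found, or declares the instance infeasible if none is found.

### 4.3. Properties of FPTAS-TW

**Lemma 4.** *In Algorithm 3, copies enter only unprocessed columns. Once $x$ is chosen, neither $F(x)$ nor the set of nodes blocked for $(x,\sigma)$ changes. Every anchor $x\ne D$ whose final value is at most $2\Gamma$ is processed.*

**Proof.** When iteration $j$ starts, every unprocessed anchor other than $D$ has value at least $j\Delta$. Hence every label and report created in that iteration costs at least $j\Delta$, and copies enter columns beyond $j$.

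The searches from $x$ create only costs of at least $F(x)$. So do the searches from anchors chosen later in the same iteration, by the choice in line 5. Later iterations create only costs of at least $(j+1)\Delta>F(x)$. This proves the second claim. The third follows from line 4 in the last iteration. □

From now on, $F$ and the global pool have their final values. Assume that $\Gamma^*\le\Gamma$. Fix an optimal simple path $P=(v_0,\dots,v_p)$, and let $\theta_t$ be its time at $v_t$. Write $\ell(t,h)$ and $d(t,h)$ for the sums of the costs and of the delays of its arcs from $v_t$ to $v_h$.

No pool ever holds a label at $D$, because $D$ is never processed and every extension to $D$ is dropped or reported. Alternative (ii) of Lemma 3 is therefore impossible for a suffix of $P$, and we obtain the following.

**Lemma 5.** *Suppose that the global pool holds $(v_h,c,\tau)$ with $\tau\le\theta_h$ and $c+(1+\beta)\ell(h,p)+\eta\le2\Gamma$. Then some anchor $v_{t'}$ with $t'>h$ has $F(v_{t'})\le c+(1+\beta)\ell(h,t')+\eta$.*

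Now let $x=v_t$ be a processed anchor and let $\sigma\in\mathcal S$. For $h>t$, let $\rho(h)$ be the least scale in $\mathcal R$ that is at least $\ell(t,h)$, and let $T(h)$ be the least scale in $\mathcal S$ that is at least $d(t,h)$. Then

$$\rho(h)\le2\ell(t,h)+\rho_0,\qquad T(h)\le2d(t,h).\tag{3}$$

Call $h$ *covered* if Local-Search($x,\sigma,T(h)$) completes phase $\rho(h)$ without aborting.

**Lemma 6.** *Suppose that no node of $P$ after $x$ is blocked for $(x,\sigma)$ and that $h$ is covered. Then at least one of the following holds:*

*(i) some anchor $v_{t'}$ with $t<t'\le h$ has $F(v_{t'})\le F(x)+(1+5\beta)\ell(t,t')+\rho_0$;*

*(ii) the search outputs a label at $v_h$ with time at most $\theta_h$ and cost at most $F(x)+(1+5\beta)\ell(t,h)+\rho_0$.*

**Proof.** For $t\le y\le h$, use the reference time $\theta'_y=\alpha_x+d(t,y)$. It is at most $\theta_y$ and at most the horizon. For each scale $\rho\le\rho(h)$, let $y_\rho$ be the last index in $[t,h]$ with $\ell(t,y_\rho)\le\rho$.

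Assume that (i) fails. We claim that after phase $\rho$ the pool holds a label at $v_{y_\rho}$ with time at most $\theta'_{y_\rho}$ and cost at most
$$F(x)+(1+\beta)\ell(t,y_\rho)+2\beta\rho.$$

Apply Lemma 3 in phase $\rho$ to the subpath from index $y_{\rho/2}$ to index $y_\rho$, starting with the label supplied by the previous phase. In the first phase, start at index $t$ with the initial label. The inherited additive error is at most $\beta\rho$, and the tolerance adds $\beta\rho$. The cost limit is respected because $(1+3\beta)\rho\le2\rho$.

Suppose that the lemma yields a report at $v_y$. Then $\rho(y)=\rho$, so (3) gives $2\beta\rho\le4\beta\ell(t,y)+\rho_0$. Thus (i) holds, contrary to assumption. The lemma therefore yields the claimed label.

In phase $\rho(h)$ we have $y_\rho=h$, and the same use of (3) gives (ii). □

**Lemma 7.** *If $\Gamma^*\le\Gamma$, then $F(D)\le(1+5\beta)\Gamma^*+2\beta\Gamma$.*

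**Proof.** We move forward along $P$ from anchor to anchor in *steps*, some of which are called *heavy*. At position $t$, after $N$ steps of which $N'$ were heavy, put
$$U=(1+5\beta)\ell(0,t)+N\rho_0+2N'\eta .$$
We maintain $F(v_t)\le U$ and $N'\le H$. Both hold at $t=0$. Since $P$ is simple, there are fewer than $q$ steps in all. Moreover,

$$(1+5\beta)\Gamma^*+q\rho_0+2H\eta=(1+5\beta)\Gamma^*+2\beta\Gamma\le2\Gamma.\tag{4}$$

It thus suffices to show that another step can be made whenever $t<p$.

Let $x=v_t$. It is processed, by (4) and Lemma 4. Let $\sigma$ be the largest scale in $\mathcal S$ that is at most $\theta_t-\alpha_x$. Then

$$\sigma\le\theta_t-\alpha_x\le2\sigma.\tag{5}$$

*Case 1: the global pool holds a label at some $v_h$, $h\ge t$, with cost at most $U-\eta$ and time at most $\theta_h$.* By (4), Lemma 5 applies. It gives $t'>t$ with $F(v_{t'})\le U+(1+\beta)\ell(t,t')$, and we step to $t'$.

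In the remaining cases, no such label exists. This has two consequences. None of $v_t,\dots,v_p$ is blocked for $(x,\sigma)$, because a blocking label has cost at most $U-\eta$ and time at most $\theta_t$. Also, the copy $(x,F(x)+\Delta,\alpha_x)$ costs more than $U-\eta$, so

$$F(x)>U-2\eta.\tag{6}$$

*Case 2: alternative (i) of Lemma 6 holds for some covered index.* We step to the anchor it provides.

*Case 3: neither case applies.* This step is heavy. The index $p$ is not covered, since no label is stored at $D$. Let $h>t$ be the first index that is not covered. The *type* of the step is $(\sigma,T,\rho)=(\sigma,T(h),\rho(h))$.

Local-Search($x,\sigma,T$) aborted no later than phase $\rho$. Let $X$ be the set of nodes holding its labels. Then:

- $X$ has volume greater than $\nu$;
- no node of $X$ is blocked for $(x,\sigma)$;
- every node of $X$ has a copy in the global pool with cost at most $U+2\rho+\eta$ and time at most $\alpha_x+T$.

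We show below that there are at most $H$ heavy steps, including this one. Granting that, we complete the step. There is a local label at $v_{h-1}$ with time at most $\theta_{h-1}$ and cost at most $U+(1+5\beta)\ell(t,h-1)+\rho_0$. It is the initial label if $h-1=t$, and it comes from Lemma 6(ii) otherwise. Its copy costs $\Delta\le\eta$ more. By (4), Lemma 5 applies to the copy and gives $t'\ge h$ with
$$F(v_{t'})\le U+(1+5\beta)\ell(t,t')+\rho_0+2\eta.$$
We step to $t'$. By (3), this step increases $U$ by at least $\rho/2+2\eta$ and increases $\theta_t$ by at least $T/2$.

*Counting heavy steps.* List in order the heavy steps of one type $(\sigma,T,\rho)$, including the current step if it has that type. Take two that are at least four places apart in the list. Denote their data by $x,t,U,X$ and $\bar x,\bar t,\bar U,\bar X$. At least four steps of this type were completed between their starting positions, so
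$$\bar U\ge U+2\rho+8\eta,\qquad \theta_{\bar t}\ge\theta_t+2T.$$
By (6) for the later step,
$$F(\bar x)-\eta>\bar U-3\eta>U+2\rho+\eta .$$
By (5) for both steps,
$$\alpha_{\bar x}+\sigma\ge\theta_{\bar t}-\sigma\ge\theta_t+2T-\sigma\ge\alpha_x+T.$$
Hence every node of $X$ is blocked for $(\bar x,\sigma)$, and $X\cap\bar X=\emptyset$.

Split the list into four classes by position modulo 4. Within a class, the sets are disjoint and each has volume above $\nu$. The total volume is $n+m$, so a class has at most $\lceil\sqrt q\rceil$ members. There are $|\mathcal S|^2|\mathcal R|$ types, which gives at most $H$ heavy steps. This count used the increases only of steps completed earlier, so the induction is complete. □

**Theorem 1.** *For a feasible SPPTW instance in which $k$ nodes have $\alpha_v>0$, FPTAS-TW returns a route that meets every window and costs at most $(1+\epsilon)\Gamma^*$. It is deterministic and runs in $\tilde O(m\sqrt{k+1}/\epsilon^3)$ time.*

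**Proof.** Every label and report stands for a feasible route. If $\Gamma^*\ge1$, some guess lies in $[\Gamma^*,2\Gamma^*)$, and Lemma 7 bounds the cost by $(1+9\beta)\Gamma^*\le(1+\epsilon)\Gamma^*$. If $\Gamma^*=0$, the guess $\Gamma=1$ gives a route whose integer cost is at most $2\beta<1$.

We now bound the time for one guess. The global sweep has $O(HI/\beta)$ columns, each with $I$ passes that take $\tilde O(m)$ time. This totals $\tilde O(m\sqrt q/\epsilon^3)$.

There are at most $q|\mathcal S|^2|\mathcal R|=\tilde O(q)$ local phases. Each has $O(I/\beta)$ columns, and each column has $I$ passes. By the abort rule and $\nu\ge1$, a pass takes $\tilde O(\nu)$ time. This totals $\tilde O(q\nu/\epsilon^3)=\tilde O(m\sqrt q/\epsilon^3)$.

Each local label is sorted into new columns at most $|\mathcal R|$ times and copied once, which adds only logarithmic factors. All numbers are rationals with $O(\log(mW/\epsilon))$ bits. Finally, $q\le k+2$ and there are $O(\log(nW))$ guesses. □

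**Theorem 2.** *On networks without charging cycles, the EERP-R has a deterministic FPTAS that meets the battery constraints exactly and runs in $\tilde O(m\sqrt{k+1}/\epsilon^3)$ time.*

**Proof.** Apply Lemma 1 and then Theorem 1. □

## 5. A Fully Polynomial Time Approximation Scheme with Charging Cycles

With charging cycles, every route to $D$ may be exponentially long. For example, a cycle that gains one unit may have to be repeated $B$ times. We therefore allow *compressed* walks, in which a closed walk is listed once with a repetition count. The *gain* of a walk is the negative of its total battery consumption.

Let $\gamma\le1/11$ be a sufficiently small constant multiple of $\epsilon$, with $1/\gamma$ an integer. It suffices to obtain the ratio $1+O(\gamma)$. In Sections 5.1 and 5.2, "polynomial" means polynomial in the input length and $1/\gamma$.

We may assume that $O\ne D$ and that all costs are positive. Indeed, some optimal route repeats no pair of a node and an SOC, so it has fewer than $n(B+1)$ arcs. Replace $g_a$ by $Lg_a+1$, where $L=n(B+1)/\gamma$. The new optimum is at most $L(\Gamma^*+\gamma)$. By integrality, a ratio $1+O(\gamma)$ carries back to the original costs, also when $\Gamma^*=0$.

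### 5.1. Routes of Bounded Cost

First suppose that the battery has unlimited capacity. We use standard rounding in the following form.

> **(R)** Given a start $(u,b)$ and bounds $\ell>0$ and $N$, one can find for every node a route of cost at most $(1+\gamma)\ell$ that ends with at least as much charge as every route to that node with cost at most $\ell$ and at most $N$ arcs. The time is polynomial in the input length, $N$, and $1/\gamma$.

To do so, round each cost up to a multiple of $\gamma\ell/N$. Then tabulate the largest charge for each node and each rounded cost up to $(1+\gamma)\ell$. Here and below, nothing is required for a node that no such route reaches. The next lemma removes the bound $N$.

**Lemma 8.** *With unlimited capacity, given $(u,b)$ and $\ell>0$, one can find in polynomial time, for every node, a compressed route of cost at most $(1+\gamma)^4\ell$ that ends with at least as much charge as every route to that node of cost at most $\ell$.*

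**Proof.** If $\ell<1$, only the empty route matters. Otherwise let $Q$ be a route of cost at most $\ell$. We may assume that all its nonempty closed subwalks have positive gain, since the others can be removed.

Put $\lambda=\gamma\ell/n$. The arcs on which $Q$ enters a new node separate it into at most $n$ *stages*. Stage $i$ stays within the first $i$ nodes visited. Split each stage alternately into a longest, possibly empty, piece of cost at most $\lambda$ and a single arc, ending with a piece. A piece and the next arc of its stage together cost more than $\lambda$, so there are at most $n+n/\gamma$ pieces. Delete disjoint closed subwalks from each piece so that a simple path remains. At most $n^2(1+1/\gamma)$ arcs of $Q$ are left.

Suppose that the subwalks deleted in stage $i$ have total cost $\ell_i>0$. They decompose into simple cycles, each of cost at most $\lambda$. Let $Z_i$ be one with the largest ratio of gain to cost. Then $\lceil\ell_i/g(Z_i)\rceil\le\ell$ copies of $Z_i$ gain at least as much as these subwalks, and they cost at most $\ell_i+\lambda$.

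Start $Z_i$ at a node $x_i$ where its cumulative gain is least, so that all its prefixes have nonnegative gain. Insert the copies at the first visit to $x_i$. That visit survives the deletions and occurs no later than the start of stage $i$. Before each retained arc, the inserted gain is thus at least the deleted gain. The resulting walk is feasible, ends with at least the charge of $Q$, and costs at most $(1+\gamma)\ell$.

The algorithm does not know the $Z_i$. For every node $x$ and every power $c$ of $1+\gamma$ in $[1,(1+\gamma)\ell]$, it applies (R) from $(x,0)$ with bounds $c$ and $n$. This gives a closed walk at $x$ that is feasible from any charge. For each integer $t\ge0$ with $2^t\le\ell$, it adds a self-loop representing $2^t$ repetitions of that walk.

Each $Z_i$ can be replaced by one of these closed walks, with no less gain and at most $(1+\gamma)^2$ times the cost. Write the repetition counts in binary. The enlarged network then contains a route that ends with at least the charge of $Q$, costs at most $(1+\gamma)^3\ell$, and has at most $n^2(1+1/\gamma)+n(1+\log_2\ell)$ arcs. One more application of (R) finishes the proof. □

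**Lemma 9.** *With capacity $B$, given $(u,b)$ and $\ell>0$, one can list in polynomial time compressed routes of cost at most $(1+\gamma)^4\ell$ with the following property. For every route $Q$ from $(u,b)$ of cost at most $\ell$, some listed route either (i) ends where $Q$ ends with at least as much charge, or (ii) ends with a full battery at a node that $Q$ enters.*

**Proof.** Run the algorithm of Lemma 8. Suppose that one of its walks has charge at least $B$ after some arc. Cut that walk after the first such arc, which can be located within a repeated closed walk by integer division. This prefix is a route for capacity $B$ and ends full at some node $y$. List it, delete all arcs entering $y$, and start again.

After at most $n$ deletions, no returned walk reaches charge $B$ after an arc. All returned walks are then routes for capacity $B$, and we list them. If $Q$ enters one of the nodes $y$, then (ii) holds. Otherwise $Q$ lies in the remaining network. Removing the capacity can only raise its charge, so Lemma 8 gives (i). □

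### 5.2. The Algorithm and Its Properties

Try all powers of two $\Gamma$ up to $2n(B+1)\max_a g_a$. Put $\Lambda=\gamma\Gamma/n$ and $\delta=\gamma\Lambda$. For each node $v$ and each integer $j$ with $0\le j\le3\Gamma/\delta$, a table entry $(v,j)$ keeps the route of greatest final charge offered to it. Initially the empty route is offered to $(O,0)$.

Process the entries in increasing order of $j$. Extend each stored route by every allowed arc, and by every nonempty route listed by Lemma 9 for $\ell=\delta,2\delta,\dots,\Lambda$. An extension of cost $g$ advances the index by $\lceil g/\delta\rceil$. Thus a route stored at index $j$ costs at most $j\delta$. Return the cheapest route stored at $D$ over all guesses.

**Lemma 10.** *This algorithm runs in polynomial time and returns a route of cost $(1+O(\gamma))\Gamma^*$.*

**Proof.** The largest index is $3n/\gamma^2$, so the time is polynomial. Take $\Gamma\in[\Gamma^*,2\Gamma^*)$. We follow an optimal route $P$, keeping a table entry at the current node with at least the charge of $P$.

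Let $Q$ be the longest next part of $P$ with cost at most $\Lambda$. Use the least value $\ell\ge g(Q)$ among $\delta,2\delta,\dots,\Lambda$, so that $\ell\le g(Q)+\delta$. Note that $(1+\gamma)^4\le2$.

If Lemma 9(i) holds, move to the end of $Q$ and then along the next arc of $P$, if there is one. This raises $j\delta$ by at most $4\delta$ plus $(1+\gamma)^4$ times the cost of the part of $P$ passed. Every such move but the last passes cost more than $\Lambda$, so there are at most $2\Gamma/\Lambda$ of them.

Otherwise Lemma 9(ii) gives a full battery at a node $y$ entered by $Q$. Move to the last visit of $P$ to $y$. This raises $j\delta$ by at most $3\Lambda$, and it happens at most once for each $y$.

Throughout, $j\delta\le(1+\gamma)^4\Gamma^*+8\gamma\Gamma+3\gamma\Gamma\le3\Gamma$. So the moves stay within the table and reach $D$ with the stated cost. □

**Theorem 3.** *On arbitrary networks, the EERP-R has a deterministic FPTAS that meets the battery constraints exactly and returns a compressed route. It runs in time $\tilde O(m(k+1)/\epsilon^3)+\mathrm{poly}(k,1/\epsilon,\log(mW))$.*

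**Proof.** We shrink the original network before making costs positive and applying Lemma 10. Call $O$, $D$, and the nodes incident to arcs of negative consumption *terminals*.

On the arcs of nonnegative consumption, treat $e_a$ as a delay, with windows $[0,B]$ and no anchors. For each terminal $u$ and each power of two $\Gamma\le2nW$, run a sweep from $(u,0,0)$ with tolerance $\beta\Gamma$, cost limit $2\Gamma$, and horizon $B$. This takes $\tilde O(m(k+1)/\epsilon^3)$ time in total.

Consider a simple path from $u$ in this subnetwork, with cost $\ell$ and consumption at most $B$. Apply Lemma 3 with the least $\Gamma\ge\ell$. It gives a walk with the same ends, no more consumption, and cost at most $(1+3\beta)\ell$. For $\ell=0$ this follows by integrality.

Regard the walks found between terminals as arcs, and add the original arcs of negative consumption. Group these arcs by their ends and by their cost class, which is $\{0\}$ or an interval $[(1+\beta)^i,(1+\beta)^{i+1})$. Keep one arc of least consumption from each group. The new network has at most $k+2$ nodes and $\tilde O((k+1)^2/\epsilon)$ arcs.

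A walk whose arcs have nonnegative consumption acts on the SOC exactly as one arc with the summed consumption. Hence routes of the new network expand to routes of $G$ with the same cost. Conversely, an optimal route of $G$ splits at its arcs of negative consumption into walks between terminals, and each of these can be shortened to a simple path. So the optimum grows by a factor of at most $(1+3\beta)(1+\beta)$. Applying Lemma 10, and reducing $\epsilon$ by a constant factor, proves the theorem. □

## 6. Conclusion

The FPTAS of Nejad et al. (2017) extends to a finite battery that can be charged along the way, with no violation of the battery constraints. Without charging cycles, the extended problem can be approximated in $\tilde O(m\sqrt n/\epsilon^3)$ time. With charging cycles, it still has an FPTAS with compressed output.

These are worst-case bounds with large logarithmic factors, and we have not tested the algorithms on road data. We do not know whether the factor $\sqrt{k+1}$ is necessary or whether the dependence on $\log W$ can be removed. We have also made no attempt to optimize the polynomial in Theorem 3.
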